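# Adjacent-category autoregressions with fractional residual feedback: stationarity, long memory and root-$n$ inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a long-memory version of the adjacent-category autoregression for ordinal time series. Past residuals enter all the adjacent-category logits through the non-summable weights of $(1-z)^{-d}$, $d>0$. We assume that the covariates are stationary, ergodic and sequentially exogenous, and that the categories $0,\dots,K$ carry increasing scores whose range is at most $4/K$. We show that a stationary solution exists if and only if $d<1/2$, and that it is then unique and ergodic. With independent, identically distributed, light-tailed covariates, the observed categories have covariances asymptotic to a positive multiple of $n^{2d-1}$, and their partial sums converge to fractional Brownian motion. With light-tailed covariates satisfying an identifiability condition, the conditional maximum likelihood estimator is asymptotically Gaussian for every $d\in(0,1/2)$. Its rate is $\sqrt n$ for all parameters except the common level of the logits. The unobserved past adds an explicit term to its variance, so the usual standard errors can be too small. One extra parameter in the recursion removes this term.

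## 1 Introduction

Many long environmental records are ordinal: defoliation classes, drought classes and flood levels are examples. In such records, an event may matter for decades. Osse, Debaly, Marchand and Montoro Girona (2023) introduced the adjacent-category autoregressive (ACAR) model to relate spruce budworm defoliation to climate. In that model, the effect of the past decreases geometrically. They also wrote down a long-memory version, with a reference to Doukhan, Grublytė and Surgailis (2016), and left its study open.

The theory of categorical autoregressions with infinitely many lags rests on continuity conditions for the transition probabilities. See Fokianos and Truquet (2019) and Truquet (2020), and, without covariates, Johansson and Öberg (2003) and Berger et al. (2023). For a linear predictor, all these conditions require summable lag coefficients. Long memory in binary data has instead been obtained by thresholding a latent Gaussian process (Chakraborty et al., 2020), or by copying a randomly chosen past value (Hammond and Sheffield, 2013).

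Doukhan, Grublytė and Surgailis (2016) treat volatility models that put non-summable weights on past innovations. They obtain existence by a Lipschitz contraction, and they prove long memory of the squared observations when the conditional variance is quadratic. For such models, the finite-past estimators of Beran and Schützner (2009) and Grublytė et al. (2017) are shown to be asymptotically Gaussian only at rates $n^{\beta/2}$ with $\beta<1-2d$. The contraction argument does not apply to categories, because the $L^2$ distance between two indicators is at least the square root of the difference between their means.

In this work, we apply fractional weights to the residuals of the ACAR model. Residual feedback is standard (Davis et al., 2003; Russell and Engle, 2005; Creal et al., 2013), and fractional versions have been used for continuous data (Janus et al., 2014; Wu and He, 2025). For ordered scores with range at most $4/K$ and sequentially exogenous covariates, we prove three results.

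- The exact stationarity condition is $d<1/2$ (Proposition 1).
- With i.i.d. light-tailed covariates, the observed categories have long memory and a fractional Brownian limit (Proposition 2).
- With light-tailed, identifiable covariates, likelihood inference is possible at rate $\sqrt n$ for all $d<1/2$, except for the common level (Proposition 3).

To our knowledge, none of these was available for an ordinal regression model with non-summable feedback.

## 2 Materials and methods

**Notations and conventions.** We write $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^K$. The norm $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\|\cdot\|_{\ell^2}$ is the Euclidean norm of a sequence. The constant $C$ may change from line to line. For $d>0$, set
$$(1-z)^{-d}=\sum_{i\ge0}\psi_iz^i,\qquad 1-(1-z)^d=\sum_{i\ge1}b_iz^i,\qquad r_t=\sum_{i\ge t}b_i .$$
For $\eta\in\mathbb R^K$, let $\pi_k(\eta)$, $0\le k\le K$, be the probabilities proportional to $\exp(\eta_1+\dots+\eta_k)$. Let $S_k=\sum_{j\ge k}\pi_j$ and $S=(S_1,\dots,S_K)^\top$. The Jacobian matrix $H$ of $S$ is positive definite, with entries $H_{kl}=S_{k\vee l}(1-S_{k\wedge l})\in(0,1/4]$.

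### 2.1 General formulation

The response $Y_t$ takes values in $\{0,\dots,K\}$ and the covariate $X_t$ in $\mathbb R^P$. The model is
$$Z_{k,t}:=\mathbb 1\{Y_t\ge k\}=\mathbb 1\{U_t\ge1-S_k(\eta_t)\},\qquad 1\le k\le K,\tag{1}$$
$$\eta_t=\omega+(\gamma^\top X_{t-1}+\lambda_t)\mathbf 1,\qquad \lambda_t=\sum_{i\ge1}\psi_i\,\xi_{t-i},\qquad \xi_t=a^\top e_t,\qquad e_t=Z_t-S(\eta_t).\tag{2}$$
Thus $\eta_{j,t}$ is the log-odds of category $j$ against category $j-1$. The vector $e_t$ is the residual that Osse et al. use in their portmanteau test. If category $k$ receives the score $\alpha_k=a_1+\dots+a_k$, then $\xi_t$ is the observed score minus its conditional mean. We set $\sigma^2=\mathbb E\xi_0^2$.

We use the following assumptions.

- **A1.** The process $(X_t,U_t)_{t\in\mathbb Z}$ is stationary, ergodic and adapted to a filtration $(\mathcal F_t)$. The variable $U_t$ is uniform on $(0,1)$ and independent of $\mathcal F_{t-1}$.
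- **A2.** All the $a_k$ are positive, and $A:=a_1+\dots+a_K\le4/K$.
- **A3.** $\mathbb E\exp(p|X_0|)<\infty$ for every $p>0$.
- **A4.** If $v^\top X_0$ is almost surely a function of $U_0$ and $(X_s,U_s)_{s<0}$, then $v=0$.

Assumption A4 is the identifiability condition I1 of Osse et al. A *solution* is a process satisfying (1)–(2) for all $t\in\mathbb Z$, such that $\lambda_t$ is $\mathcal F_{t-1}$-measurable and its series converges in probability.

**Why the lagged scores are centered.** The long-memory equation of Osse et al. uses the lagged indicators without centering. With the weights $\psi_i$ and positive scores, that equation has no stationary solution: $\sum_i\psi_i=\infty$, so the series diverges by the ergodic theorem.

**Autoregressive form.** Set $\zeta_t=\lambda_t+\xi_t$. For $d<1/2$, Equation (2) gives
$$\lambda_t=\sum_{i\ge1}b_i\,\zeta_{t-i},\qquad b_i>0,\qquad\sum_{i\ge1}b_i=1.\tag{3}$$
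The derivative of the conditional mean score with respect to $\lambda_t$ is $w(\eta_t)$, where $w(\eta)=a^\top H(\eta)\mathbf 1$. Assumption A2 ensures that $0<w\le1$.

**Proposition 1.** *Assume A1 and A2.*

1. *If $0<d<1/2$, Model (1)–(2) has exactly one solution, up to null sets. It is a fixed measurable function of $(X_s,U_s)_{s\le t}$, and it is therefore stationary and ergodic.*
2. *If $d\ge1/2$, there is no stationary solution.*

No moment of $X_0$ is needed, and $A^2\sum_i\psi_i^2$ can be arbitrarily large. The proof uses the idea behind the coupling of Liggett (1976): discrepancies of opposite signs cancel.

### 2.2 Long memory of the observed categories

Long memory of the latent process $\lambda_t$ is immediate from (2). The question is whether it reaches the observations. Reduction principles such as that of Ho and Hsing (1997) concern moving averages with independent innovations, whereas here the law of $\xi_t$ depends on $\lambda_t$. Let $q_d=\Gamma(1-2d)/\{\Gamma(d)\Gamma(1-d)\}$.

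**Proposition 2.** *Assume A1–A3 and $0<d<1/2$. Suppose that the covariates are absent, or are i.i.d. and independent of $(U_t)$. Then there is a vector $\chi\in(0,\infty)^K$ such that, as $n\to\infty$,*
$$\mathrm{Cov}(Z_{k,0},Z_{l,n})\sim\chi_k\chi_l\,\sigma^2q_d\,n^{2d-1},\qquad1\le k,l\le K.$$
*Moreover, in the Skorokhod space on $[0,1]$,*
$$n^{-1/2-d}\sum_{t=1}^{\lfloor nu\rfloor}(Z_t-\mathbb EZ_0)\ \Rightarrow\ \sigma\Big(\frac{q_d}{d(1+2d)}\Big)^{1/2}\chi\,\mathbb B_{d+1/2}(u),$$
*where $\mathbb B_{d+1/2}$ is a standard scalar fractional Brownian motion with Hurst index $d+1/2$.*

Since $Y_t=\sum_kZ_{k,t}$, the same conclusions hold for $Y_t$. The proof represents the response to a past shock by a single random line of descent, in the spirit of the size-biased trees of Lyons, Pemantle and Peres (1995). We then combine two couplings to show that this line forgets its origin.

### 2.3 Statistical inference

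We observe $(Y_t,X_{t-1})$ for $1\le t\le n$. Write $\omega=\mu\mathbf 1+\nu$ with $\nu_1=0$, and set
$$\vartheta=(\nu_2,\dots,\nu_K,\gamma^\top,a^\top,d)^\top\in\mathbb R^{2K+P}.$$
The pair $(\vartheta,\mu)$ ranges over a compact convex set $\Theta$ on which A2 holds and $0<d<1/2$. We add an artificial intercept $c\in[-1,1]$, whose true value is $0$, and write $\theta=(\vartheta,c,\mu)$.

For $1\le t\le n$, define recursively
$$\hat\eta_t(\theta)=\omega+(\gamma^\top X_{t-1}+\hat\lambda_t)\mathbf 1,\qquad\hat\lambda_t=c+\sum_{i<t}b_i(d)\,\hat\zeta_{t-i},\qquad\hat\zeta_t=\hat\lambda_t+a^\top\hat e_t,\tag{4}$$
where $\hat e_t=Z_t-S(\hat\eta_t(\theta))$. Equivalently,
$$\hat\lambda_t=\sum_{1\le i<t}\psi_i\,a^\top\hat e_{t-i}+c\sum_{0\le i<t}\psi_i .$$
The log-likelihood is $\ell_n(\theta)=\sum_{t=1}^n\log\pi_{Y_t}(\hat\eta_t(\theta))$. We consider two estimators:

- the conditional maximum likelihood estimator $\hat\theta_n$, a global maximizer of $\ell_n$ subject to $c=0$;
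- the corrected estimator $\tilde\theta_n$, a global maximizer of $\ell_n$ with $c$ free.

The following quantities are evaluated at the true parameter $\theta_0$. Let $H_t=H(\eta_t)$ and $w_t=w(\eta_t)$. For a stationary sequence $g$ with all moments, let $G=\mathcal Rg$ be the stationary integrable solution of
$$G_t=g_t+\sum_{i\ge1}b_i(1-w_{t-i})G_{t-i}.\tag{5}$$
The Appendix shows that it exists and is unique. Set $W=\mathcal R1$. Let $g^\vartheta_t\in\mathbb R^{2K+P}$ have the following blocks, corresponding to $\nu_j$, $\gamma$, $a$ and $d$:
$$-\sum_{i\ge1}b_i(H_{t-i}a)_j,\qquad X_{t-1}-\sum_{i\ge1}b_iX_{t-1-i},\qquad\sum_{i\ge1}b_ie_{t-i},\qquad\sum_{i\ge1}(\partial_db_i)\zeta_{t-i}.\tag{6}$$
Put $\dot\eta_t=\partial\nu/\partial\vartheta^\top+\mathbf 1(\mathcal Rg^\vartheta)_t^\top$ and
$$J=\mathbb E\,\dot\eta_0^\top H_0\dot\eta_0,\qquad\kappa=\mathbb E\,W_0\dot\eta_0^\top H_0\mathbf 1,\qquad\iota=\mathbb E\,W_0^2\,\mathbf 1^\top H_0\mathbf 1,$$
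$$I_0=J-\frac{1-2d}{(1-d)^2}\,\frac{\kappa\kappa^\top}{\iota},\qquad I_1=J-\frac{\kappa\kappa^\top}{\iota},$$
$$\tau^2=\frac{\sin^2(\pi d)}{\pi^2}\int_0^\infty\Big\{\int_0^1\Big(1-\frac{1-2d}{1-d}u^{-d}\Big)\frac{(v/u)^d}{u+v}\,du\Big\}^2dv .$$
We have $0<\tau^2<\infty$.

**Proposition 3.** *Assume A1–A4, and suppose that the data come from the solution of (1)–(2) with $(\vartheta_0,\mu_0)$ in the interior of $\Theta$. Then $I_0$ and $I_1$ are positive definite, and the following hold.*

1. $\sqrt n(\hat\vartheta_n-\vartheta_0)\Rightarrow\mathcal N\big(0,\ I_0^{-1}+\sigma^2\tau^2I_0^{-1}\kappa\kappa^\top I_0^{-1}\big)$.
2. $\sqrt n(\tilde\vartheta_n-\vartheta_0)\Rightarrow\mathcal N(0,I_1^{-1})$.
3. *Both $n^{1/2-d_0}(\hat\mu_n-\mu_0)$ and $n^{1/2-d_0}(\tilde\mu_n-\mu_0)$ have non-degenerate centered Gaussian limits.*
4. *The $\vartheta$-block of the inverse observed information matrix, multiplied by $n$, converges in probability to $I_0^{-1}$ for the first estimator and to $I_1^{-1}$ for the second.*

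The usual standard errors and Wald tests for $\vartheta$ are therefore valid for the corrected estimator. For the uncorrected one, they miss the second term in part 1, which comes from the observations before time $1$. Johansen and Nielsen (2016) study the role of initial values in linear fractional models. Here the effect is of first order, and it does not vanish in general.

**Proposition 4.** *Let $K=P=1$ and $\gamma_0=0$. For every $\omega\in\mathbb R$, $a\in(0,4]$ and $d\in(0,1/2)$, there is a bounded covariate process satisfying A1, A3 and A4 for which $\kappa\ne0$.*

## 3 Discussion and perspectives

Model (1)–(2) gives an ordinal regression with long memory and a likelihood that can be computed by a simple recursion. Proposition 3 also extends the comparison of sites considered by Osse et al. For two independent records, the Wald statistic for equality of $\vartheta$, built from the corrected estimators, is asymptotically $\chi^2_{2K+P}$ under the null hypothesis.

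Our proofs require one memory parameter for all categories and the bound in A2. We do not know whether the solution remains unique with category-specific memory or with stronger feedback. We do not treat the uncentered model with summable coefficients, and we make no claim of efficiency. The results are asymptotic, and their accuracy for records as short as the defoliation series remains to be studied.

## Appendix

### Preliminary facts

For $0<d<1/2$, the sequences $\psi$ and $b$ are decreasing, and
$$\psi_i\sim\frac{i^{d-1}}{\Gamma(d)},\qquad r_t=\frac{tb_t}d\sim\frac{t^{-d}}{\Gamma(1-d)},\qquad\psi_m=\sum_{i=1}^mb_i\psi_{m-i},\qquad\sum_{l\ge0}\psi_l\psi_{l+n}\sim q_dn^{2d-1}.$$
Thus $\psi_m$ is the probability that a renewal process with step law $b$, started at $0$, visits $m$. Locally uniformly in $d$, we have $|\partial_d^jb_i|\le Ci^{-1-d}\log^j(1+i)$.

All derivatives of $S$ and of $\log\pi_k$ are bounded. Moreover,
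$$\min_k\pi_k(\eta)\ge\frac{e^{-|\eta|_1}}{K+1},\qquad w(\eta)\ge A\,\pi_0(\eta)\pi_K(\eta).\tag{7}$$
The $\xi_t$ are martingale differences bounded by $A$. By Azuma's inequality, $\sum_ic_i\xi_i$ is sub-Gaussian with scale $C\|(c_i)\|_{\ell^2}$ for any deterministic weights $c_i$. We set $\epsilon_0=(1/2-d)/3$.

**Lemma 1.** *Let $(V_t)$ be stationary and ergodic. Let $\phi_{n,t}$ be deterministic weights, and set $\phi_n(u)=\phi_{n,\lceil nu\rceil}$.*

1. *If $V_0$ is integrable and $\phi_n\to\phi$ in $L^1(0,1)$, then $n^{-1}\sum_{t=1}^n\phi_{n,t}V_t\to\mathbb EV_0\int_0^1\phi$ in $L^1$.*
2. *If the $V_t$ are square-integrable martingale differences and $\phi_n\to\phi$ in $L^2(\mathbb R)$, then $n^{-1/2}\sum_{t\in\mathbb Z}\phi_{n,t}V_t\Rightarrow\int\phi\,d\mathbb B$. Here $\mathbb B$ is a Brownian motion with covariance $\mathbb EV_0V_0^\top$, and the convergence is joint for finitely many weights.*

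*Proof.* For fixed step functions, these are the ergodic theorem and the invariance principle for stationary ergodic martingale differences (Billingsley, 1968, Theorem 23.1). The general case follows by approximation in $L^1$ and $L^2$ respectively. ∎

### Proof of Proposition 1

Let $d<1/2$. The process *started at* $s$ is obtained by setting $\xi_t=0$ for $t<s$ and applying (1)–(2) for $t\ge s$. We regard any solution as started at $-\infty$. All these processes satisfy (3) and $\zeta_t=\sum_{i\ge0}\psi_i\xi_{t-i}$. Hence, uniformly,
$$\|\zeta_t\|_2\le C,\qquad\Big\|\frac1N\sum_{i=1}^N\zeta_{t-i}\Big\|_2\le CN^{d-1/2}.\tag{8}$$

Take two such processes, and put $\delta_t=\lambda_t-\lambda_t'$ and $\Delta_t=\zeta_t-\zeta_t'$. For fixed $(X_{t-1},U_t)$, both terms of
$$\zeta_t=\{\lambda_t-a^\top S(\eta_t)\}+a^\top Z_t$$
are nondecreasing in $\lambda_t$, because $w\le1$ and $H\mathbf 1>0$. Once both processes have started, $\Delta_t$ is therefore zero or of the sign of $\delta_t$. Its conditional mean is $\delta_t$, so
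$$\mathbb E(|\Delta_t|\mid\mathcal F_{t-1})=|\delta_t|.\tag{9}$$

Let $u_n$ be the supremum of $\mathbb E|\delta_t|$ over all $t$ and all pairs started at or before $t-n$. This bounded sequence decreases to a limit $u$. Write
$$\delta_t=\sum_{i\ge1}\big(b_i-b_N\mathbb 1\{i\le N\}\big)\Delta_{t-i}+b_N\sum_{i=1}^N\Delta_{t-i}.$$
The coefficients of the first sum are nonnegative. By (8) and (9), for $n\ge N$,
$$u_n\le\sum_{i\le n}\big(b_i-b_N\mathbb 1\{i\le N\}\big)u_{n-i}+Cr_{n+1}+CNb_NN^{d-1/2}.$$
Letting $n\to\infty$ gives $u\le(1-Nb_N)u+CNb_NN^{d-1/2}$. Hence $u\le CN^{d-1/2}$ for every $N$, and $u=0$.

The variables $\lambda_t^{(s)}$ of the processes started at $s$ thus converge in $L^1$ as $s\to-\infty$, and any solution equals their limit $\lambda_t$. The limit is a fixed function of $(X_v,U_v)_{v<t}$. Define $\eta_t$, $Z_t$ and $\xi_t$ from it. Then
$$\mathbb P(Z_{k,t}^{(s)}\ne Z_{k,t})=\mathbb E|S_k(\eta^{(s)}_t)-S_k(\eta_t)|\to0,$$
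so $\xi_t^{(s)}\to\xi_t$ in $L^2$. By orthogonality and dominated convergence, $\lambda_t^{(s)}\to\sum_i\psi_i\xi_{t-i}$ in $L^2$. The limit is therefore a solution.

Now let $d\ge1/2$, and suppose that a stationary solution exists. Then $\sigma^2=\mathbb Ea^\top H_0a>0$, and $s_n^2=\sum_{i=1}^n\psi_i^2\to\infty$. The sum $\sum_{i=1}^n\psi_i\xi_{-i}$ has variance $\sigma^2s_n^2$ and fourth moment at most $Cs_n^4$. By the Paley–Zygmund inequality, these sums are not tight, so they cannot converge in probability. ∎

### Proof of Proposition 2

Let $x_t=\gamma^\top X_{t-1}$ and $\mathcal H_t=\sigma(x_s,U_s:s\le t)$. This filtration has a trivial tail, and $\lambda_t$ is $\mathcal H_{t-1}$-measurable. Put $\mathcal P_s=\mathbb E(\cdot\mid\mathcal H_s)-\mathbb E(\cdot\mid\mathcal H_{s-1})$. Fix $k$. The main task is to find $\chi_k>0$ such that
$$\|\mathcal P_{-m}Z_{k,0}-\chi_k\psi_m\xi_{-m}\|_2=o(\psi_m).\tag{10}$$

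**Step 1: a formula for the response to a past shock.** Extend the scores $\alpha_j$ to $[0,K]$ by linear interpolation, with $\alpha_0=0$. Given $\lambda$, one step of the model draws $x$, sets $\eta=\omega+(x+\lambda)\mathbf 1$, draws a mark $M$, and returns
$$\zeta=\lambda+\alpha_M-a^\top S(\eta).$$
We use two kinds of steps.

- In an *ordinary* step, $M=j$ with probability $\pi_j(\eta)$.
- In a *special* step, $M=j$ with probability $(1-w(\eta))\pi_j(\eta)$, and $M$ is uniform on $(j-1,j)$ with probability $a_j(H(\eta)\mathbf 1)_j$. These probabilities sum to one.

Let $Q$ and $\tilde Q$ be the resulting kernels from $\lambda$ to $\zeta$. In both cases $|\zeta-\lambda|\le A$.

Let $z_j$ be the value of $\zeta$ when $M=j$, so that $\partial_\lambda z_j=1-w$. Given $x$, the mean of $g(\zeta)$ in an ordinary step is $g(z_0)+\sum_jS_j\{g(z_j)-g(z_{j-1})\}$. Differentiating this expression gives, for every $C^1$ function $g$,
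$$(Qg)'=\tilde Qg'.\tag{11}$$

Let $G(\lambda)=\mathbb ES_k(\omega+(x_0+\lambda)\mathbf 1)$. The derivative $G'$ is positive, bounded and Lipschitz. Keep $\zeta_u$ for $u<-m$, set $\zeta_{-m}=z$, and take ordinary steps at the times $-m<u<0$, using (3). Let $\Phi_m(z)$ be the resulting expectation of $G(\lambda_0)$, given $\mathcal H_{-m-1}$. Then $\mathbb E(Z_{k,0}\mid\mathcal H_{-m})=\Phi_m(\zeta_{-m})$.

Let $\Phi^{(u)}(\zeta_{-m},\dots,\zeta_u)$ be the corresponding conditional expectation at time $u$, and let $\partial_v$ denote the derivative in $\zeta_v$. By (11),
$$\partial_v\Phi^{(-1)}=b_{-v}G'(\lambda_0),\qquad\partial_v\Phi^{(u-1)}=Q\,\partial_v\Phi^{(u)}+b_{u-v}\,\tilde Q\,\partial_u\Phi^{(u)}.$$
Expanding this recursion yields
$$\Phi_m'(z)=\psi_m\,\mathbb E\{G'(\lambda_0^*)\mid\mathcal H_{-m-1}\}.\tag{12}$$
Here the starred process has $\zeta^*_{-m}=z$. It takes special steps at the times of an independent random set $T\subset(-m,0)$, and ordinary steps at the other times in $(-m,0)$. The law of $T$ is
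$$\mathbb P(T=\{t_1<\dots<t_l\})=b_{t_1+m}\,b_{t_2-t_1}\cdots b_{-t_l}/\psi_m,\qquad\mathbb P(T=\emptyset)=b_m/\psi_m .$$
In particular, for $1\le i\le m$,
$$p_i:=\mathbb P(-i\in T\cup\{-m\})=\psi_i\psi_{m-i}/\psi_m\le C(\psi_i+\psi_{m-i}).$$
From now on, $z=\lambda_{-m}+y$ with $|y|\le A$. All bounds are uniform in $y$.

**Step 2: a reference process.** Fix $N<m$. Let $\zeta^\circ$ equal the stationary solution before time $-N$. In the window $-N\le u<0$, it takes special steps at the times of $T$ and ordinary steps otherwise.

Since $\psi_{m-j}/\psi_m\to1$, the law of $(-T)\cap[1,N]$ converges, as $m\to\infty$, to that of $\mathcal T\cap[1,N]$. Here $\mathcal T\ni0$ is the set of points of a renewal process with step law $b$. Since the tail of $(\mathcal H_t)$ is trivial, there is a constant $\chi^{(N)}$ such that
$$\mathbb E\{G'(\lambda^\circ_0)\mid\mathcal H_{-m-1}\}\to\chi^{(N)}\quad\text{in }L^1.\tag{13}$$

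We claim that, for every $p$, there is a constant $C_p$ not depending on $N$ such that
$$\limsup_{m\to\infty}\ \max_{-N\le u\le0}\mathbb Ee^{p|\lambda_u^\circ|}\le C_p.\tag{14}$$
Indeed, $\lambda_u^\circ=\sum_{i\ge1}\psi_i(\zeta^\circ_{u-i}-\lambda^\circ_{u-i})$. Given $T$, the ordinary steps contribute a sub-Gaussian sum. In the limit $m\to\infty$, the special steps contribute at most $A\sum_{i\in\mathcal T,\,i>|u|}\psi_{i-|u|}$. By conditioning on the first point of $\mathcal T$ beyond $|u|$, we see that this is stochastically smaller than $A\sum_{i\in\mathcal T}\psi_i$.

For any integer $L$, the last sum is at most $L+\Sigma$, where $\Sigma=\sum_{i\in\mathcal T,\,i\ge L}\psi_i$. Put $\varepsilon_L=\sum_{j\ge0}\psi_j\psi_{j+L}$. Ordering the points and using the renewal property gives $\mathbb E\Sigma^q\le q!\,\varepsilon_L^q$. Since $\varepsilon_L\to0$, this proves (14). It follows from (14) that $\inf_N\chi^{(N)}>0$.

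**Step 3: coupling before the window.** Before time $-N$, use the same $(x_u,U_u)$ for both processes at ordinary steps. Put $\Delta=\zeta^*-\zeta^\circ$ and $\delta=\lambda^*-\lambda^\circ$. Equation (9) holds at ordinary steps, and $|\Delta_u|\le|\delta_u|+2A$ at the times in $T\cup\{-m\}$. Solving the resulting renewal inequality gives, for $N<j\le m$,
$$\mathbb E|\Delta_{-j}|\le2A\sum_{i=j}^m\psi_{i-j}\,p_i\le C\{j^{2d-1}+(m-j+1)^{2d-1}\}.$$
These differences act on the window through $\varphi_u=\sum_{j>N}b_{u+j}\Delta_{-j}$, for $-N\le u\le0$. By the triangle inequality,
$$\|\varphi\|_{\ell^2}\le C\sum_{l\ge1}|\Delta_{-N-l}|\min(l^{-1/2-d},\,N^{1/2}l^{-1-d}).$$
Therefore
$$\limsup_{m\to\infty}\mathbb E\|\varphi\|_{\ell^2}\le CN^{2d-1}N^{1/2-d}=CN^{-3\epsilon_0}.\tag{15}$$

**Step 4: comparison inside the window.** Condition on $T$ and on everything before the window. Let $\mathbb P^*$ and $\mathbb P^\circ$ be the two laws of $(x_u,M_u)_{-N\le u<0}$. Regard $\lambda^*$ and $\lambda^\circ$ as functions of one and the same such sequence. Then
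$$\delta_u=\varphi_u+\sum_{v=-N}^{u-1}b_{u-v}(1-\bar w_v)\delta_v,\qquad\bar w_v=\int_0^1w(\eta^\circ_v+s\delta_v\mathbf 1)\,ds.$$

Let $E$ be the event on which $\|\varphi\|_{\ell^2}\le N^{-2\epsilon_0}$ and $w(\eta_v^\circ+s\mathbf 1)\ge N^{-\epsilon_0}$ for all $|s|\le1$ and all $v$ in the window. By (7), A3, (14) and (15), its probability under the reference law tends to one when $m\to\infty$ and then $N\to\infty$.

Convolution with $b$ has norm at most one on $\ell^2$. On $E$, induction on $u$ therefore gives
$$\|\delta\|_{\ell^2[-N,u]}\le(1-N^{-\epsilon_0})\|\delta\|_{\ell^2[-N,u-1]}+N^{-2\epsilon_0}\le N^{-\epsilon_0}.$$

Let $\mathsf h_u$ be one minus the Hellinger affinity between the two conditional laws at step $u$. The probabilities in Step 1 are nonnegative functions of $\lambda$ with bounded second derivatives. Their square roots are thus Lipschitz, and $\mathsf h_u\le C\delta_u^2$.

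We use the following bound, a form of an inequality of Kabanov, Liptser and Shiryaev (1986). For $0<\varepsilon<1$,
$$d_{TV}(\mathbb P^*,\mathbb P^\circ)\le2\sqrt{2\varepsilon}+\mathbb P^\circ\Big(\sum_u\mathsf h_u>\varepsilon\Big).$$
To prove it, let $\mathbb P'$ use the conditional laws of $\mathbb P^*$ while $\sum_{v\le u}\mathsf h_v\le\varepsilon$, and those of $\mathbb P^\circ$ afterwards. By backward induction, its affinity with $\mathbb P^\circ$ is at least $1-\varepsilon$, so $d_{TV}(\mathbb P',\mathbb P^\circ)\le\sqrt{2\varepsilon}$. Also $d_{TV}(\mathbb P',\mathbb P^*)\le\mathbb P'(\sum_u\mathsf h_u>\varepsilon)$, and the bound follows.

Take $\varepsilon=CN^{-2\epsilon_0}$. Since $G'$ is bounded and Lipschitz, (12) and (13) give
$$\lim_{N\to\infty}\limsup_{m\to\infty}\sup_{|y|\le A}\big\|\Phi'_m(\lambda_{-m}+y)/\psi_m-\chi^{(N)}\big\|_1=0.$$
The sequence $\chi^{(N)}$ is therefore Cauchy. Let $\chi_k>0$ be its limit.

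**Step 5: conclusion.** We have
$$|\Phi_m(\zeta_{-m})-\Phi_m(\lambda_{-m})-\chi_k\psi_m\xi_{-m}|\le\int_{-A}^A|\Phi_m'(\lambda_{-m}+y)-\chi_k\psi_m|\,dy.$$
The right side is at most $C\psi_m$ and is $o(\psi_m)$ in $L^1$. It is thus $o(\psi_m)$ in $L^2$. Centering conditionally on $\mathcal H_{-m-1}$ proves (10).

The covariance formula now follows from
$$\mathrm{Cov}(Z_{k,0},Z_{l,n})=\sum_{m\ge0}\mathbb E(\mathcal P_{-m}Z_{k,0}\,\mathcal P_{-m}Z_{l,n}),$$
because each fixed $m$ contributes only $O(n^{d-1})$. In the same way, $Z_{k,t}-\chi_k\lambda_t$ has covariances $o(n^{2d-1})$. Its centered partial sums are therefore $o(n^{1/2+d})$ in $L^2$.

Lemma 1 applies to $n^{-1/2-d}\sum_{t\le nu}\lambda_t$, with limiting weight $\{(u-v)_+^d-(-v)_+^d\}/\Gamma(1+d)$. This weight defines fractional Brownian motion, and the covariance formula identifies its variance. Tightness follows from $\mathrm{Var}(\sum_{t=1}^jZ_{k,t})\le Cj^{1+2d}$ and Theorem 15.6 of Billingsley (1968). ∎

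### Properties of the recursion

From here on, $d$, $b$ and $r$ take their true values unless an argument is displayed. We write $V\prec V'$, or $V=O_\prec(V')$, if for every $\epsilon>0$, with probability tending to one, $|V|\le n^\epsilon V'$ simultaneously for all $t\le n$ and all parameters considered.

If $\|V_t\|_p\le C_pv_t$ for all $p$, then $V_t\prec v_t$ by a union bound. By A3 and (7), the variables $e^{|\eta_t|}$ and $1/w_t$ have all moments, so they are $\prec1$.

**The operator $\mathcal R$.** Iterate (5). By Hölder's inequality, the $k$-th term of the resulting series has $L^p$ norm at most
$$\|g_0\|_{2p}\{\mathbb E(1-w_0)^{2pk}\}^{1/(2p)}.$$
This decreases faster than any power of $k$, since $(1-w)^q\le m!(qw)^{-m}$ for every $m$. Hence $\|(\mathcal Rg)_0\|_p\le C_p\|g_0\|_{2p}$. A stationary integrable solution of (5) with $g=0$ satisfies $\mathbb E|G_0|\le\mathbb E(1-w_0)|G_0|$, so it vanishes. This proves uniqueness. Note that $W_t\ge1$.

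**The unobserved past.** For $t\ge1$, Equation (3) reads
$$\lambda_t=\sum_{i<t}b_i\zeta_{t-i}+f_t,\qquad f_t=\sum_{s\ge0}k_{t,s}\xi_{-s},\qquad k_{t,s}=\sum_{j=0}^sb_{t+j}\psi_{s-j}=\frac{r_t(s+d)\psi_s}{t+s}.\tag{16}$$
The last equality follows by induction on $s$ from $k_{t,s}=b_t\psi_s+k_{t+1,s-1}$. It shows that $\sum_sk_{t,s}^2\le C/t$ and $|k_{t+1,s}-k_{t,s}|\le2k_{t,s}/t$. Hence, for all $p$,
$$\|f_t\|_p+t\|f_{t+1}-f_t\|_p\le C_pt^{-1/2}.\tag{17}$$

**Lemma 2.** *Let $y_t=\tilde g_t+\sum_{i<t}b_i(1-\tilde w_{t-i})y_{t-i}$ for $t\le n$, where $0<\tilde w_t\le1$ and $1/\tilde w_t\prec1$.*

1. *If $0\le p\le1+d$ and $\tilde g_t\prec t^{-p}$, then $y_t\prec t^{-p}$. This remains true if $b$ is replaced by any probability sequence bounded by $Ci^{-1-d}$ for $i\le n$.*
2. *Let $0\le p\le1/2$, and let $g$ be stationary with all moments. Suppose that $\tilde w_t-w_t\prec t^{-1/2}$, that $|\phi_t|+t|\phi_{t+1}-\phi_t|\prec t^{-p}$, and that $\tilde g_t=\phi_tg_t+O_\prec(t^{-p-d})$. Then $y_t=\phi_t(\mathcal Rg)_t+O_\prec(t^{-p-d})$.*

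*Proof.* Splitting the sum at $t/2$ gives
$$\sum_{i<t}i^{-1-d}(t-i)^{-p}\le Ct^{-p},\qquad0\le p\le1+d.\tag{18}$$
If $k$ steps sum to $i$, then one of them is at least $i/k$. The convolution powers of $b$ therefore satisfy $b_i^{*k}\le Ck^3i^{-1-d}$. Put $\varepsilon=\min_t\tilde w_t$. Iterating the equation gives
$$|y_t|\le C\varepsilon^{-4}t^{-p}\max_{s\le n}s^p|\tilde g_s|,$$
which proves part 1.

For part 2, let $G=\mathcal Rg$. The difference $y_t-\phi_tG_t$ satisfies the same equation as $y_t$, with $\tilde g_t$ replaced by
$$\tilde g_t-\phi_tg_t-\phi_t\sum_{i\ge t}b_i(1-w_{t-i})G_{t-i}+\sum_{i<t}b_i\big\{(1-w_{t-i})(\phi_{t-i}-\phi_t)+(w_{t-i}-\tilde w_{t-i})\phi_{t-i}\big\}G_{t-i}.$$
The sum over $i\ge t$ is $\prec t^{-d}$. Splitting at $t/2$ again gives $\sum_{i<t}b_i|\phi_{t-i}-\phi_t|\prec t^{-p-d}$. The terms involving $w-\tilde w$ are $\prec t^{-p-1/2}$ by (18). Part 1 completes the proof. ∎

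**The recursion at the true parameter.** Put $\delta_t=\hat\lambda_t(\theta_0)-\lambda_t$. By (4) and (16),
$$\delta_t=-f_t+\sum_{i<t}b_i(1-\bar w_{t-i})\delta_{t-i},\qquad\bar w_t=\int_0^1w(\eta_t+s\delta_t\mathbf 1)\,ds.$$
The variable $\sup_t|f_t|/r_t$ is almost surely finite by (17), because $d<1/2$. Since $\sum_{i<t}b_i=1-r_t$, induction shows that this variable bounds every $|\delta_t|$. Hence $1/\bar w_t\prec1$. The two parts of Lemma 2 then give, in turn,
$$\delta_t\prec t^{-1/2},\qquad\hat e_t(\theta_0)=e_t+H_t\mathbf 1W_tf_t+O_\prec(t^{-1/2-d}).\tag{19}$$

For differentiation in $\theta$, write $\hat\eta_t=\nu+\hat x_t\mathbf 1$. Equation (4) becomes
$$\hat x_t=c+\mu\,r_t(d)+\gamma^\top X_{t-1}+\sum_{i<t}b_i(d)\,\Psi_{t-i}(\hat x_{t-i},\theta),\tag{20}$$
where
$$\Psi_s(x,\theta)=x-\gamma^\top X_{s-1}+a^\top\{Z_s-S(\nu+x\mathbf 1)\},\qquad\partial_x\Psi_s=1-w(\nu+x\mathbf 1).$$

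### Proof of Proposition 3

Steps 1 and 2 apply to either estimator, which we denote by $\bar\theta$.

**Step 1: the fitted logits are close to the true ones.** We use a Hellinger argument of the type in Wong and Shen (1995). Put $D_t(\theta)=\hat\eta_t(\theta)-\eta_t$ and
$$\mathsf h_t(\theta)=1-\sum_k\{\pi_k(\eta_t)\pi_k(\hat\eta_t(\theta))\}^{1/2},\qquad\ell_n^*=\sum_t\log\pi_{Y_t}(\eta_t).$$
For each fixed $\theta$, successive conditioning shows that $\exp\{(\ell_n(\theta)-\ell_n^*)/2+\sum_t\mathsf h_t(\theta)\}$ has expectation at most one.

We have $|\hat\lambda_t|\le Cn$, and $\max_{t\le n}|X_{t-1}|\le n$ with probability tending to one. Differentiating (20) and using $0\le\partial_x\Psi\le1$ shows that $\hat\eta_t$ is then $Cn^2$-Lipschitz in $\theta$. A union bound over a grid of mesh $n^{-3}$ yields
$$\sup_\theta\Big\{\tfrac12(\ell_n(\theta)-\ell_n^*)+\sum_t\mathsf h_t(\theta)\Big\}\le O_{\mathbb P}(\log n).$$

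By (19), $\sum_t\delta_t^2\prec1$. Also
$$\ell_n(\theta_0)-\ell_n^*=\sum_t\delta_t\mathbf 1^\top e_t+O\Big(\sum_t\delta_t^2\Big),$$
and the first sum is a martingale with predictable variation $\prec1$. Hence $\ell_n(\theta_0)-\ell_n^*\prec1$. Since $\ell_n(\bar\theta)\ge\ell_n(\theta_0)$, we obtain $\sum_t\mathsf h_t(\bar\theta)\prec1$.

The coordinates of $D_t$ are differences of successive log-ratios $\log\{\pi_k(\hat\eta_t)/\pi_k(\eta_t)\}$. At least one of these log-ratios has absolute value at least $|D_t|_\infty/2$. By (7),
$$\mathsf h_t\ge C^{-1}e^{-|\eta_t|_1}\min(1,|D_t|^2).$$
It follows that $\sum_t\min(1,|D_t(\bar\theta)|^2)\prec1$. In particular, the number of times at which $|D_t(\bar\theta)|>1$ is $\prec1$.

Since $\psi$ has bounded variation, $\lambda_t$ and $\hat\lambda_t$ have bounded increments, so $D_{t+1}-D_t\prec1$. Therefore $\max_t|D_t(\bar\theta)|\prec1$, and
$$\sum_{t=1}^n|D_t(\bar\theta)|^2\prec1.\tag{21}$$

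**Step 2: a preliminary rate.** In this step, $d$ is the fitted value and $\Delta$ denotes the difference from the true parameter. The coordinate differences of $D_t$ give $n|\Delta\nu|^2\prec1$.

Let $B_d$ be convolution with $b(d)$ on sequences indexed by $1,\dots,n$. It is a contraction on $\ell^2$. Define
$$V(d)=\Big((I-B_d)X_{\cdot-1},\ \ B_de,\ \ \frac{B_d-B_{d_0}}{d-d_0}\zeta\Big),$$
with the derivative in the last entry when $d=d_0$. Subtracting (16) from (4) gives
$$c+\Delta\mu\,r(d)+(\Delta\gamma,\Delta a,\Delta d)^\top V(d)=(I-B_d)D_1+B_d\,a^\top\{S(\hat\eta)-S(\eta)\}+f,\tag{22}$$
where $D_1$ is the sequence of first coordinates of $D_t$. By (17) and (21), the right side has $\ell^2$ norm $\prec1$.

We show that the regressors on the left are not collinear. Let $V_t^\infty(d)$ be the stationary version of $V_t(d)$, obtained by using all lags. Suppose that $(v_1,v_2,v_3)^\top V_t^\infty(d)$ is constant. Assumption A4 gives $v_1=0$. What remains is a linear combination of the $e_{t-i}$, whose covariance matrix $\mathbb EH_0$ is invertible. Its coefficients at lags one and two must vanish:
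$$d\,v_2+v_3a_0=0,\qquad d(1-d)v_2+(1-d+d_0)v_3a_0=0.$$
These equations imply $d_0v_3a_0=0$, so $v_3=0$ and $v_2=0$.

Put $\phi_d(u)=u^{-d}/\Gamma(1-d)$. By Lemma 1, the empirical Gram matrix of $(1,n^dr_t(d),V_t(d))$ converges to the Gram matrix of $(1,\phi_d(u),V^\infty_0(d))$ under $du\otimes\mathbb P$. The limit is positive definite by the preceding paragraph, and it is continuous in $d$.

This convergence is uniform in $d$. Indeed, $d\mapsto b(d)$ is twice continuously differentiable into $\ell^1$, so $V(d)$ is Lipschitz in the empirical norm, with constant $O_{\mathbb P}(1)$. Also $n^dr_{\lceil nu\rceil}(d)\to\phi_d(u)$ in $L^2(0,1)$, uniformly in $d$.

Equation (22) now gives $|\Delta\vartheta|+|c|\prec n^{-1/2}$, and then $\Delta\mu\prec n^{d_0-1/2}$.

**Step 3: local expansion.** We again write $d$ for the true value. Use the coordinates
$$h=\big(\sqrt n\,\Delta\vartheta,\ \sqrt n\,c,\ n^{1/2-d}\Delta\mu\big),$$
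so that $\bar h\prec1$. Put $\rho_t=n^{d-1/2}t^{-d}$. Then $\rho_t\ge n^{-1/2}$, $\sum_t\rho_t^2\le C$ and $\max_t\rho_t=n^{-3\epsilon_0}$.

On the ball $|h|\le n^{\epsilon_0}$, the weights $b_i$ and their first three derivatives in the memory parameter are $\prec i^{-1-d}$ for $i\le n$. The weights themselves are at most $Ci^{-1-d}$.

Consider the part of this ball on which $\max_t|\hat\eta_t(h)-\hat\eta_t(0)|\le1$. There $1/w(\hat\eta_t)\prec1$, and $\Psi$ and its derivatives are $\prec1$. Differentiating (20) $m$ times in $h$ gives an equation of the form in Lemma 2 for $\partial_h^m\hat x_t$. Its free term involves only derivatives of $\hat x$ of lower order.

Each explicit derivative in the parameter contributes a factor $\prec n^{-1/2}$, except that the derivative of $\mu r_t$ in $h_\mu$ is $O(\rho_t)$. Since $3d\le1+d$, induction with (18) and Lemma 2 gives
$$\partial_h^m\hat\eta_t\prec\rho_t^m,\qquad m=1,2,3.\tag{23}$$
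Along a ray from $0$ in the ball, (23) shows that $\max_t|\hat\eta_t(h)-\hat\eta_t(0)|\prec n^{-2\epsilon_0}$ until this maximum first reaches one. With probability tending to one, it therefore never reaches one, and (23) holds on the whole ball.

Consequently, the third derivatives of $\ell_n$ in $h$ are $\prec\sum_t\rho_t^3\le Cn^{-3\epsilon_0}$. Let $\mathcal S_n$ and $-\mathcal J_n$ be the gradient and Hessian at $h=0$. The estimator is interior with probability tending to one, so
$$\mathcal J_n\bar h=\mathcal S_n+o_{\mathbb P}(1).\tag{24}$$
For the first estimator, the $c$-coordinate is omitted. The Hessian at $\bar h$ is $-\mathcal J_n+o_{\mathbb P}(1)$.

**Step 4: the limits of $\mathcal J_n$ and $\mathcal S_n$.** Differentiate (20) once at $\theta_0$. The free terms for $c$ and $\mu$ are $1$ and $r_t$. Those for $\vartheta$ are the expressions (6), truncated to $i<t$ and evaluated along the recursion. By (19), they equal $g^\vartheta_t+O_\prec(t^{-d})$. Part 2 of Lemma 2 gives
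$$\partial_h\hat\eta_t=n^{-1/2}\Gamma_{n,t}+O_\prec(\rho_tt^{-d}),\qquad\Gamma_{n,t}=\big(\dot\eta_t\ \big|\ W_t\mathbf 1\ \big|\ n^dr_tW_t\mathbf 1\big).\tag{25}$$
Both $\partial_h\hat\eta_t$ and $\Gamma_{n,t}$ are predictable. We will use that $\sum_t\rho_t^2t^{-d}$ and $\sum_t\rho_tt^{-1/2-d}$ are bounded by negative powers of $n$.

The information is
$$\mathcal J_n=\sum_t(\partial_h\hat\eta_t)^\top H(\hat\eta_t)\,\partial_h\hat\eta_t-\sum_t\hat e_t^\top\partial_h^2\hat\eta_t .$$
The second sum is a martingale with predictable variation $\prec\sum_t\rho_t^4$, plus a term $\prec\sum_t\rho_t^2t^{-1/2}$. It therefore tends to zero. With $m_j=\int_0^1\phi_d^j$, Equation (25) and Lemma 1 give
$$\mathcal J_n\to\mathcal J=\begin{pmatrix}J&\kappa&m_1\kappa\\\kappa^\top&\iota&m_1\iota\\m_1\kappa^\top&m_1\iota&m_2\iota\end{pmatrix}\quad\text{in probability}.$$

This matrix is positive definite. If $h^\top\mathcal Jh=0$, then
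$$\dot\eta_0h_\vartheta+\{h_c+\phi_d(u)h_\mu\}W_0\mathbf 1=0$$
almost surely, for almost every $u$. Since $\phi_d$ is not constant, $h_\mu=0$. Differences of coordinates give $h_\nu=0$. Equation (5) then gives $h_\vartheta^\top g_0^\vartheta+h_c=0$, and the argument of Step 2 gives $h=0$.

The score is $\mathcal S_n=\sum_t(\partial_h\hat\eta_t)^\top\hat e_t$. By (19) and (25),
$$\mathcal S_n=n^{-1/2}\sum_t\Gamma_{n,t}^\top e_t+n^{-1/2}\sum_t\Gamma_{n,t}^\top H_t\mathbf 1W_t\,f_t+o_{\mathbb P}(1).$$
Here the error (25) is multiplied by $e_t$ in a martingale whose predictable variation tends to zero. The other errors are $\prec\sum_t\rho_tt^{-1/2-d}$.

Each coordinate of the second sum has the form $n^{-1/2}\sum_tV_t\phi_{n,t}f_t$. Here $V$ is stationary, ergodic and square-integrable, and $\phi_{n,t}$ is $1$ or $n^dr_t$. We may replace $V_t$ by its mean. Indeed, $\|\sum_{s\le t}(V_s-\mathbb EV_0)\|_2=o(t)$, so summation by parts and (17) bound the $L^1$ error by
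$$o(1)+n^{d-1/2}\sum_{t\le n}o(t^{-1/2-d})=o(1).$$

It remains to treat $F_{j,n}=n^{-1/2}\sum_t(n^dr_t)^jf_t$ for $j=0,1$. By (16), this is $n^{-1/2}$ times a weighted sum of the $\xi_{-s}$. At $s\approx nv$, its weight converges to
$$\Lambda_j(v)=\frac{\sin\pi d}\pi\int_0^1\phi_d(u)^j\,\frac{(v/u)^d}{u+v}\,du .$$
The weights are dominated by $C\min(v^{-d},v^{d-1})$, which belongs to $L^2(0,\infty)$. Apply Lemma 1 to the martingale differences $(\dot\eta_t^\top e_t,\,W_t\mathbf 1^\top e_t,\,\xi_t)$. We obtain
$$\mathcal S_n\Rightarrow\mathsf N+(\kappa F_0,\ \iota F_0,\ \iota F_1),\qquad\mathsf N\sim\mathcal N(0,\mathcal J),\qquad F_j=\sigma\int_0^\infty\Lambda_j\,d\mathbb B,$$
where $\mathbb B$ is a standard Brownian motion. It is independent of $\mathsf N$, because the two terms involve disjoint time intervals.

**Step 5: solving the limiting equations.** For the corrected estimator, subtract $\kappa/\iota$ times the $c$-row of (24) from its $\vartheta$-rows. The terms in $h_c$, $h_\mu$ and $F_0$ all cancel. This leaves
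$$I_1h_\vartheta=\mathsf N_\vartheta-\kappa\,\mathsf N_c/\iota\ \sim\ \mathcal N(0,I_1),$$
which proves part 2.

For the first estimator, eliminate $h_\mu$ with the $\mu$-row. Since $m_1^2/m_2=(1-2d)/(1-d)^2$, we get
$$I_0h_\vartheta=\Big(\mathsf N_\vartheta-\frac{m_1}{m_2\iota}\kappa\,\mathsf N_\mu\Big)+\kappa\Big(F_0-\frac{m_1}{m_2}F_1\Big).$$
The first bracket is $\mathcal N(0,I_0)$. The second is independent of it and has variance $\sigma^2\tau^2$, because $m_1\phi_d(u)/m_2=(1-2d)u^{-d}/(1-d)$. This proves part 1. We have $\tau>0$ because, as $v\to0$, $\Lambda_0$ stays bounded while $\Lambda_1$ does not.

In both cases, the limit of $\bar h$ is centered Gaussian with a positive definite covariance matrix. This gives part 3. Finally, $I_0$ and $I_1$ are the Schur complements of the remaining coordinates in the corresponding limiting information matrices. They are thus positive definite, and part 4 follows from Step 3. ∎

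### Proof of Proposition 4

Since $\gamma_0=0$, the solution depends only on $(U_t)$. Let $B$ denote convolution with $b$ on stationary sequences, and put $L(g)=\mathbb E\{w_0W_0(\mathcal Rg)_0\}$. Hölder's inequality, applied as in the construction of $\mathcal R$, gives $|L(g)|\le C\|g_0\|_2$.

Take $g=Bw-\mathbb Ew_0$. Equation (5) shows that $\mathcal R(Bw)=1$ and, on taking expectations, that $\mathbb Ew_0W_0=1$. Hence
$$L(g)=1-\mathbb Ew_0\,\mathbb E(w_0W_0^2).$$
By the Cauchy–Schwarz inequality, this is negative unless $W$ is constant.

Suppose that $W$ is constant. Then $Bw$ is constant by (5). The function $1-(1-z)^d$ has no zero on the unit circle, so $w$ is constant, and $\lambda_0$ takes at most two values. But given the past before time $-2$, the outcomes $(Y_{-2},Y_{-1})=(0,0),(0,1),(1,1)$ all have positive probability. By (3) and monotonicity, they give three distinct values of $\lambda_0$. This contradiction shows that $L(g)<0$.

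For $0<\varrho<1$, let $g^\varrho=\sum_{k\ge0}\varrho^kB^kg$. The variable $g_t^\varrho$ is a bounded function of $(U_s)_{s<t}$. Since $g$ is centered and ergodic, the spectral theorem gives $(I-B)g^\varrho\to g$ in $L^2$ as $\varrho\uparrow1$. Choose $\varrho$ such that $L((I-B)g^\varrho)<0$.

Set $X_{t-1}=g^\varrho_t+\varepsilon_{t-1}$, where the $\varepsilon_t$ are i.i.d. symmetric signs, independent of $(U_t)$. Assumptions A1, A3 and A4 hold. The signs contribute zero to the expectation defining $\kappa$, and $w_0=aH_0$. The $\gamma$-coordinate of $\kappa$ is therefore $a^{-1}L((I-B)g^\varrho)$, which is not zero. ∎
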